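# Quantum MDS Codes with Commuting Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** All quantum maximum distance separable (QMDS) codes with the same parameters have the same weight distribution, whether or not they are stabilizer codes. We ask what tells the two kinds apart. For distance $d\ge3$ and length $n\ge5$, we show that a QMDS code is local-unitary equivalent to a stabilizer code over some finite abelian group if and only if the marginals of its purification commute. Equivalently, a single local invariant $\kappa\le1$ of degree four equals one. The criterion is stable. If $\kappa=1-\varepsilon$ in local dimension $D$, then under local isometries the code lies within trace distance $\mathrm{poly}(n)\sqrt{\varepsilon\log(2+\varepsilon^{-1}\log D)}$ of a stabilizer QMDS code of nearly the same local dimension, provided this bound is at most one. The criterion fails for $d=2$ and for $n=4$, and invariants of degree at most three cannot replace $\kappa$ in general.

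## 1 Introduction

A quantum code that stores $k$ systems of dimension $D$ in $n$ such systems, with distance $d$, obeys the Singleton bound $k\le n-2d+2$. The codes that attain it are called QMDS [1]. They include the absolutely maximally entangled (AME) states of an even number of parties.

Huber and Grassl [2] observed that the marginals of a QMDS code are proportional to projectors whose ranks depend only on the parameters. From this they obtained the weight distribution, and the bound $n\le D^2+d-2$ for $d\ge3$. They also asked whether every QMDS code is related to a classical one. Many QMDS codes are now known that no local unitaries turn into stabilizer codes [3–6]. The spectra of the marginals cannot detect this. We therefore look at how the marginals lie relative to each other: *when do the projectors of a QMDS code commute?*

For $d\ge3$ and $n\ge5$, and with a purifying reference system counted as a party, we find that they commute exactly when the code is a stabilizer code in suitable local bases (Theorem 5). No error basis or group is assumed. Both are recovered from the code. The failure to commute is measured by one quartic invariant $\kappa$.

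Our second result is that, under the same assumptions, a code with $\kappa$ near one is near a stabilizer QMDS code of about the same local dimension (Theorem 7). The estimate is polynomial in $n$ and depends on $D$ only through $\log\log D$.

Local invariants have been used before to certify that particular AME states are not stabilizer states, or are inequivalent [5–7]. These give necessary conditions. Stabilizer testing [8] gives a robust sufficient condition, but for a Pauli basis that is fixed in advance. The closest earlier criterion is due to Akella [9]. He characterizes *tripartite* stabilizer states up to local unitaries by flat marginal, reflected and negativity spectra, obtains stability in fixed dimension by compactness, and asks about more parties. For the QMDS codes considered here, the reflected spectra alone suffice, for any number of parties and with an explicit estimate.

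Pauli groups have also been recovered from other hypotheses: in the study of reflected entropy for Holant problems [10], and from bases of unitaries that commute up to phases [11]. The group-theoretic end of our exact proof is of the same kind. The idea of reading local error bases off a smallest nontrivial marginal goes back to Rains [12].

Sections 2 and 3 fix notation and define $\kappa$. Section 4 contains three lemmas. The exact and the approximate theorem are proved in Sections 5 and 6, and their limits are shown in Section 7. One lemma is deferred to the Appendix.

## 2 Codes and their marginals

Let $\mathcal Q=((n,D^k,d))_D$ be a QMDS code with projector $\Pi$. As usual, a code with $k=0$ is required to be pure. Put $\varrho=\Pi/D^k$, and let $\psi$ be a purification of $\varrho$ with reference system $R$. We write $\langle X\rangle=\operatorname{tr}\varrho X$ and
$$q=D^2,\qquad r=d-1,\qquad \alpha=(n+k)/2=n-r .$$
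Unless stated otherwise, **we assume $d\ge3$ and $n\ge5$**, so that $r\ge2$ and $\alpha\ge3$. Logarithms are natural.

We use two facts from the derivation of the QMDS weights in Ref. [2]:

- The marginal $\varrho_S$ is maximally mixed if $|S|\le\alpha$.
- If $|T|=\alpha+1$, then $\varrho_T$ is proportional to a projector of rank $D^{\alpha-1}$. It is a member of distance two of the QMDS family of $\mathcal Q$.

Let $\tau$ be the normalized trace. The operators on site $i$ form a $q$-dimensional Hilbert space $V_i$, with inner product $\tau(x^\dagger y)$ and norm $\|\cdot\|_2$. Set $V_S=\bigotimes_{i\in S}V_i$. The first fact says that
$$\|X\psi\|=\|X\|_2\qquad\text{for }X\in V_S,\ |S|\le\alpha. \tag{1}$$
The unnormalized Hilbert–Schmidt norm is denoted by $\|\cdot\|_F$.

Let $A$ be an abelian group of order $D$. The Pauli operators on $\mathbb C^A$ are $|b\rangle\mapsto\chi(b)|a+b\rangle$, with $a\in A$ and $\chi\in\hat A$. A *stabilizer code* is the nonzero fixed space of a group of multiples of $n$-fold Pauli products, for some $A$. This covers the usual codes over finite fields and over $\mathbb Z_D$.

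We need the following standard facts on projective unitary representations of a finite abelian group $G$ [13].

**(P)** All irreducible representations with a given cocycle have the same dimension. Let $\sigma$ be one of them, and let $N$ be the subgroup that acts by scalars. Then $G/N\cong A\times\hat A$ with $|A|=\dim\sigma$. Up to phases and a unitary change of basis, $\sigma$ is given by the Pauli operators of $A$. In particular, $\sigma(g)$ is traceless for $g\notin N$.

## 3 A quartic weight

Fix a set $T$ of $\alpha+1$ sites, and regard $\Gamma=D^{\alpha+1}\varrho_T$ as a vector in $V_T$. It satisfies
$$\tau(\Gamma X)=\langle X\rangle,\qquad\Gamma^2=q\Gamma,\qquad\|\Gamma\|_2^2=q .$$
For a nonempty proper subset $S\subset T$, let $W_S=\operatorname{tr}_{V_{T\setminus S}}|\Gamma\rangle\langle\Gamma|$. This is an operator on $V_S$.

Choose Hermitian orthonormal bases $E_a$ of $V_S$ and $F_b$ of $V_{T\setminus S}$. Then $W_S=CC^\dagger$ for the correlation matrix $C_{ab}=\langle E_a\otimes F_b\rangle$. By Eq. (1), $C$ is the matrix of inner products between the orthonormal families $E_a\psi$ and $F_b\psi$. It is therefore a contraction, and
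$$0\le W_S\le\mathbb 1,\qquad\operatorname{tr}W_S=q,\qquad W_i=\mathbb 1 . \tag{2}$$
The last relation follows from the first two, since $\dim V_i=q$.

For two sites $i,j\in T$ define
$$\kappa_{T,ij}=\frac1q\operatorname{tr}W_{ij}^2\le1 .$$
The *quartic weight* $\kappa(\mathcal Q)$ is the average of $\kappa_{T,ij}$ over all $T$ and all pairs in $T$. It is a polynomial of degree four in $\varrho$, invariant under local unitaries.

Let $P_S$ be the projector onto $V_S\psi$. It is the support projector of the marginal of $\psi$ on the complement of $S$, reference included, tensored with the identity on $S$. If $\varrho_S$ has a flat spectrum, then $P_S$ is proportional to that marginal.

**Observation 1.** *For $S=\{i,j\}\subset T$,*
$$\big\|[P_S,P_{T\setminus S}]\big\|_F^2=2q\,(1-\kappa_{T,ij}).$$

*Proof.* For projectors, $\|[P,P']\|_F^2=2\operatorname{tr}PP'-2\operatorname{tr}(PP')^2$. Here the two traces are $\operatorname{tr}CC^\dagger$ and $\operatorname{tr}(CC^\dagger)^2$. ∎

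There is also an entropic reading. The vector $\Gamma/\sqrt q$ is the canonical purification of $\varrho_T$, so the von Neumann entropy of $W_S/q$ is the reflected entropy between $S$ and $T\setminus S$ [14]. Their mutual information is $\log q$. The difference $h_{T,ij}$ of the two is known as the Markov gap [15]. Comparison with the Rényi-2 entropy gives
$$h_{T,ij}\ge-\log\kappa_{T,ij}\ge1-\kappa_{T,ij}. \tag{3}$$
If $\kappa_{T,ij}=1$, then $W_{ij}$ is a projector and $h_{T,ij}=0$.

## 4 Product operators that fix the code

For a unitary $U$ on the $n$ sites, put $\delta(U)=\|U\psi-\psi\|$. Then $\delta(UU')\le\delta(U)+\delta(U')$ and $\delta(U^\dagger)=\delta(U)$. Moreover, $\delta(U)=0$ means that $U$ fixes every code vector.

The first lemma turns product operators into product unitaries.

**Lemma 2.** *Let $X=\bigotimes_{i\in T}x_i$ with $\|x_i\|_2=1$ and $\langle X\rangle=1-\beta$, where $0\le\beta\le1$. Write $x_i=u_i|x_i|$ with $u_i$ unitary, and let $U=\bigotimes u_i$. Then $\|x_i-u_i\|_2\le2\sqrt\beta$ for all $i$, and $\delta(U)\le6\sqrt\beta$.*

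*Proof.* Measuring the commuting observables $|x_i|$ gives random variables $Z_i\ge0$ with $\mathbb EZ_i^2=1$. Any $\alpha$ of them are independent. Write
$$\prod_iZ_i=\prod_j\Big(\prod_{i\ne j}Z_i\Big)^{1/\alpha}$$
and apply Hölder's inequality to the $\alpha+1$ factors. This gives
$$\langle|X|\rangle\le\prod_i\|Z_i\|_{L^{(\alpha+1)/\alpha}}\le\prod_i\|Z_i\|_{L^{4/3}}\le\prod_i(\tau|x_i|)^{1/2},$$
where the last step interpolates between $L^1$ and $L^2$. The same bound holds for $|X^\dagger|$. Since $|\langle X\rangle|^2\le\langle|X|\rangle\langle|X^\dagger|\rangle$, we obtain $\prod_i\tau|x_i|\ge1-2\beta$.

For every $S\subseteq T$, the products over $S$ thus satisfy
$$\|x_S-u_S\|_2^2=2-2\prod_{i\in S}\tau|x_i|\le4\beta .$$
Now take $S=T\setminus\{i\}$. By Eq. (1), $\|x_S\psi-x_i^\dagger\psi\|^2=2\beta$, and hence
$$\delta(U)=\|u_S\psi-u_i^\dagger\psi\|\le\sqrt{2\beta}+4\sqrt\beta .\qquad∎$$

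The second lemma says that such a unitary is either close to the identity or almost traceless on every site.

**Lemma 3.** *Let $U=\bigotimes_{i\in T}u_i$ be a product unitary. Then for every $i\in T$,*
$$|\tau(u_i)|\cdot\|U-\mathbb 1\|_2\le5\,\delta(U).$$

*Proof.* Let $t=|\tau(u_i)|>0$ and $\delta=\delta(U)$. Pick another site $j\in T$, and let $S=T\setminus\{i,j\}$. The vectors $u_iu_S\psi$ and $u_j^\dagger\psi$ are at distance $\delta$. By Eq. (1), their projections onto $V_S\psi$ are $\tau(u_i)u_S\psi$ and $\tau(u_j^\dagger)\psi$.

So $u_S$ is within $\delta/t$ of a scalar, and within $2\delta/t$ of a phase. Replace $u_S$ by this phase. The result is a unitary $U'$ on two sites with $\|U-U'\|_2\le2\delta/t$. By Eq. (1), $\|U'-\mathbb 1\|_2=\delta(U')\le\delta+2\delta/t$. ∎

It remains to find product operators. Write $T=B\cup\{o\}$ with $|B|=\alpha$. For $j\in B$, define a map from operators on $V_o$ to operators on $V_j$ by
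$$\Phi_j(\xi)=\operatorname{tr}_o[(\xi\otimes\mathbb 1)W_{oj}] .$$
Its adjoint is $\Phi_j^*(\zeta)=\operatorname{tr}_j[(\mathbb 1\otimes\zeta)W_{oj}]$. By Eq. (2), both maps are positive, unital and trace preserving. By Kadison's inequality they are contractions for $\|\cdot\|_F$. Hence $\Theta_j=\Phi_j^*\Phi_j$ satisfies
$$0\le\Theta_j\le\mathbb 1,\qquad\operatorname{tr}\Theta_j=\operatorname{tr}W_{oj}^2\le q .$$

These maps have a simple meaning. For a unit vector $x\in V_o$, the contraction
$$y(x)=(\langle x|\otimes\mathbb 1)|\Gamma\rangle\in V_B \tag{4}$$
is a unit vector. Its marginal on $V_j$ is $\Phi_j(|x\rangle\langle x|)$, and $\langle x\otimes y(x)\rangle=1$.

We will twice use an elementary fact about vectors $w,p,p'$ of squared norm at most $q$:
$$\operatorname{Re}\langle w,p\rangle,\ \operatorname{Re}\langle w,p'\rangle\ge(1-s)q\quad\Longrightarrow\quad\operatorname{Re}\langle p,p'\rangle\ge(1-4s)q. \tag{5}$$
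It follows from $\|p+p'\|\ge2(1-s)\sqrt q$.

**Lemma 4.** *Suppose that $\kappa_{T,ij}\ge1-\varepsilon_1$ for all pairs in $T$. Then for distinct $j,l\in B$,*
$$\operatorname{tr}\Theta_j\Theta_l\ge(1-24\varepsilon_1)\,q .$$
*If $\varepsilon_1=0$, then $W_{oj}$ and $W_{ol}$ commute.*

*Proof.* On $V_o\otimes V_j\otimes V_l$, put $a=W_{oj}$, $b=W_{ol}$, $c=W_{jl}$ and $w=W_{ojl}$. Since $|T|\ge4$, Eq. (2) applies to $w$ and gives $\|w\|_F^2\le q$. Also
$$\|\sqrt a\,b\|_F^2\le\operatorname{tr}ab=\operatorname{tr}W_o^2=q .$$

The positive contractions $\mathbb 1-\sqrt a$ and $\mathbb 1-b$ have expectation at most $\varepsilon_1q$ in the vector $\Gamma$, and so do their squares. Expanding $\sqrt a\,b$ in these two operators, we find
$$\operatorname{Re}\operatorname{tr}(w\sqrt a\,b)=\operatorname{Re}\langle\Gamma|\sqrt a\,b|\Gamma\rangle\ge(1-3\varepsilon_1)q. \tag{6}$$
The same estimates hold for $\sqrt a\,c$. By Eq. (5), $\operatorname{Re}\operatorname{tr}(bac)\ge(1-12\varepsilon_1)q$.

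For a Hermitian orthonormal basis $\zeta_s$ of the operators on $V_j$, we have
$$W_{oj}=\sum_s\Phi_j^*(\zeta_s)\otimes\zeta_s. \tag{7}$$
This and the corresponding formula for $l$ give $\|\operatorname{tr}_o(ba)\|_F^2=\operatorname{tr}\Theta_j\Theta_l$. As an operator on $V_j\otimes V_l$, $c$ has $\|c\|_F^2\le q$. The Cauchy–Schwarz inequality now proves the first claim.

If $\varepsilon_1=0$, then $a$ is a projector, and Eq. (6) forces $ab=w$. Thus $ab$ is Hermitian, so $a$ and $b$ commute. ∎

## 5 Commuting marginals

**Theorem 5.** *Let $\mathcal Q$ be a QMDS code with $d\ge3$ and $n\ge5$. The following are equivalent:*

1. *$\mathcal Q$ is local-unitary equivalent to a stabilizer code over an abelian group of order $D$.*
2. *The marginals of $\psi$ on all subsets of $\{R,1,\dots,n\}$, extended by identities, commute.*
3. *$\kappa(\mathcal Q)=1$.*
4. *All Markov gaps $h_{T,ij}$ vanish.*

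*Proof.* Section 3 gives $2\Rightarrow3$ and $3\Leftrightarrow4$.

$1\Rightarrow2$. For a stabilizer code, $\varrho_S$ is proportional to the sum of the stabilizer elements supported in $S$. These marginals commute and have flat spectra. The marginals that contain $R$ are therefore proportional to the $P_S$.

The vectors $E\psi$, with $E$ a Pauli product, are pairwise parallel or orthogonal. Each $V_S\psi$ is spanned by some of them, and each of them is an eigenvector of the stabilizer. So the $P_S$ commute with each other and with the stabilizer.

$3\Rightarrow1$. Fix a set $B$ of $\alpha$ sites. For $o\notin B$, let $G_o$ be the group of product unitaries on $T=B\cup\{o\}$ that fix $\psi$.

*The group $G_o$ has order $q$.* By Lemma 4, $\operatorname{tr}\Theta_j\Theta_l\ge q$ for $j\neq l$. Since $0\le\Theta_j\le\mathbb 1$ and $\operatorname{tr}\Theta_j\le q$, all $\Theta_j$ equal one projector of rank $q$. Its range is the range of every $\Phi_j^*$, and is closed under adjoints.

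By Lemma 4 and Eq. (7), the elements of this range commute. A commuting, self-adjoint, $q$-dimensional space of $q\times q$ matrices consists of all diagonal matrices in some orthonormal basis.

For each vector $x$ of this basis of $V_o$, we have $\|\Phi_j(|x\rangle\langle x|)\|_F=1$ for all $j\in B$. So $y(x)$ has pure marginals and is a product. By Lemma 2 with $\beta=0$, the operator $x\otimes y(x)$ belongs to $G_o$. This gives $q$ elements.

By Lemma 3, distinct elements of $G_o$ have orthogonal factors at every site of $T$. Hence $|G_o|=q$, and the factors at each $i\in T$ form a basis of $V_i$.

*The groups are abelian and commute with each other.* Let $o\ne o'$ lie outside $B$; this is possible because $d\ge3$. The group commutator of $U\in G_o$ and $U'\in G_{o'}$ is supported on $B$ and fixes $\psi$. By Eq. (1) it is the identity. Thus at each site $i\in B$, the factors of $U$ and $U'$ commute up to a phase.

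Now take the commutator of two elements of $G_o$, and let $w$ be its factor at $i$. The phases cancel, so $w$ commutes with all factors of $G_{o'}$ at $i$. These span $V_i$, so $w$ is a scalar. By Lemma 3 the commutator is the identity.

*The groups determine the code.* Let $G=\prod_{o\notin B}G_o$. The factor of $\prod_oU_o$ at site $o$ is traceless unless $U_o=\mathbb 1$. So $|G|=q^r$, and all elements other than the identity are traceless. The fixed space of $G$ has dimension $D^n/q^r=D^k$, and therefore equals $\mathcal Q$.

At each site $i$, the factors form an irreducible projective representation of $G$. By (P), a unitary on that site turns them into multiples of the Pauli operators of a group $A_i$. We have $A_i\times\hat A_i\cong G_o$ whenever $i\in B\cup\{o\}$, so all $A_i$ are isomorphic. ∎

**Corollary 6.** *Let $\mathcal Q$ be a QMDS code with $d\ge3$ and $n\ge5$.*

*(a) If each marginal on $\alpha+1$ sites is separately local-unitary equivalent to a stabilizer code, then so is $\mathcal Q$.*

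*(b) If $\kappa(\mathcal Q)=1$, then $\mathcal Q$ comes from a classical MDS group code with $q^{d-1}$ words over $q$ symbols. Moreover, $n\le D_0^2+d-2$ for every prime power $D_0$ in the prime factorization of $D$.*

*Proof.* (a) The number $\kappa_{T,ij}$ depends only on $\varrho_T$, and the implications $1\Rightarrow2\Rightarrow3$ also hold for $d=2$.

(b) The Pauli labels of $G$ form a group code of size $q^r$. By Eq. (1), its nonzero words have weight at least $n-r+1$, so it is MDS.

The primary decomposition of $A$ splits $\mathcal Q$ into a tensor product of pure codes of distance at least $d$, with local dimensions $D_0$. Each factor must attain the Singleton bound, and so obeys the length bound of Ref. [2]. ∎

## 6 Almost commuting marginals

**Theorem 7.** *There is an absolute constant $C$ with the following property. Let $\mathcal Q=((n,D^k,d))_D$ be a QMDS code with $d\ge3$, $n\ge5$ and $\kappa(\mathcal Q)=1-\varepsilon<1$. Suppose that*
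$$\Delta:=n^C\sqrt{\varepsilon\log\Big(2+\frac{\log D}{\varepsilon}\Big)}\le1 .$$
*Then there is a stabilizer QMDS code $((n,D'^k,d))_{D'}$ with $|D'-D|\le\Delta^2D$ whose normalized projector $\varrho'$ satisfies*
$$\|\varrho-\varrho'\|_1\le\Delta,$$
*after $\mathbb C^D$ and $\mathbb C^{D'}$ are embedded isometrically into a common space at each site.*

By Eq. (3), $\varepsilon$ is at most the average Markov gap. So small Markov gaps also force closeness to a stabilizer code.

The exact proof diagonalized $q$ commuting matrices. The following lemma, proved in the Appendix, replaces that step.

**Lemma 8.** *Suppose that $\kappa_{T,ij}\ge1-\varepsilon_1$ for all pairs in $T=B\cup\{o\}$. For every integer $\ell\ge1$ there is a random unit vector $x\in V_o$ with $\mathbb E|x\rangle\langle x|=\mathbb 1/q$ and*
$$\frac1\alpha\sum_{j\in B}\mathbb E\,\|\Phi_j(|x\rangle\langle x|)\|_F^2\ge1-48(\ell+1)\varepsilon_1-C_1(\log q)^{3/2}\,2^{-\ell/2},$$
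*where $C_1$ is an absolute constant.*

*Proof of Theorem 7.* Put $\eta=\varepsilon\log(2+\varepsilon^{-1}\log D)$. We write $a\lesssim b$ if $a\le n^cb$ for an absolute constant $c$. We write $X\approx Y$ if the distance between $X$ and $Y$ is $\lesssim\sqrt\eta$; for operators on the sites, this distance is taken in $\|\cdot\|_2$. The constant $C$ is chosen last, so every quantity $\lesssim\sqrt\eta$ may be assumed smaller than any fixed positive constant.

We note one fact for repeated use. If a product unitary is $\approx\mathbb 1$, then each factor is $\approx$ a phase, because $|\tau(u_i)|\ge|\tau(U)|$.

**Step 1: random approximate stabilizers.** By averaging, there is a set $B$ of size $\alpha$ such that $1-\kappa_{T,ij}\le n^3\varepsilon$ for all $T=B\cup\{o\}$ and all pairs in $T$. Fix $o\notin B$. Apply Lemma 8 with the least $\ell\ge1$ for which $(\log q)^{3/2}2^{-\ell/2}\le\varepsilon$. Its error terms are then $\lesssim\eta$.

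Let $\mu_j$ be the largest eigenvalue of $\Phi_j(|x\rangle\langle x|)$, with unit eigenvector $x_j$. The largest eigenvalue of a state is at least its purity, so $\mathbb E\sum_j(1-\mu_j)\lesssim\eta$. The union bound for commuting projectors gives
$$\Big|\Big\langle\bigotimes_{j\in B}x_j,\ y(x)\Big\rangle\Big|^2\ge1-\sum_{j\in B}(1-\mu_j).$$

Put $x_o=x$, adjust one phase, and apply Lemma 2. We obtain a random product unitary $U=\bigotimes_{i\in T}u_i$ with $\mathbb E\,\delta(U)^2\lesssim\eta$ and $\mathbb E\|u_i-x_i\|_2^2\lesssim\eta$. Since the $\Phi_j$ are unital, it follows that
$$\big\|\mathbb E|u_i\rangle\langle u_i|-\mathbb 1/q\big\|_1\lesssim\sqrt\eta\qquad\text{for all }i\in T. \tag{8}$$
Choose $\delta_0\lesssim\sqrt\eta$ such that $\delta(U)\le\delta_0$ with probability at least $0.999$. Call these samples *good*.

**Step 2: a finite group.** Let $\mathcal S_o$ be the set of product unitaries on $T$ with $\delta\le4\delta_0$. By Lemma 3, any $U,U'\in\mathcal S_o$ satisfy one of two alternatives:

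- $\|U-U'\|_2\le80\delta_0$;
- $|\tau(u_i^\dagger u_i')|<1/2$ for all $i\in T$, and hence $\|U-U'\|_2>1$.

The first alternative is thus an equivalence relation. By compactness it has finitely many classes. We claim that every class contains an element with $\delta\le2\delta_0$.

Fix $j\in B$, and define on $V_o\otimes V_j$ the operator
$$M=q\,\mathbb E\big[1_{\rm good}\,|x\rangle\langle x|\otimes|u_j\rangle\langle u_j|\big].$$
Then $0\le M\le\mathbb 1$ and $\|M\|_F^2\le\operatorname{tr}M\le q$. By Step 1,
$$\operatorname{tr}MW_{oj}=q\,\mathbb E\big[1_{\rm good}\langle u_j|\Phi_j(|x\rangle\langle x|)|u_j\rangle\big]\ge0.99\,q .$$

Let $Y=\bigotimes v_i\in\mathcal S_o$. Left multiplication by $Y$ is a product unitary on $V_T$. Since $\Gamma^2=q\Gamma$, it moves $\Gamma$ by the distance $\sqrt q\,\delta(Y)$. Let $M'$ be the conjugate of $M$ under this unitary. Then $\operatorname{tr}M'W_{oj}\ge0.98q$, and Eq. (5) gives $\operatorname{tr}MM'\ge0.92q$.

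In terms of two independent samples,
$$\operatorname{tr}MM'=q^2\,\mathbb E\big[1_{\text{both good}}\,|\tau(x^\dagger v_ox')|^2\,|\tau(u_j^\dagger v_ju_j')|^2\big].$$
Here $\mathbb E|\tau(x^\dagger v_ox')|^2=1/q$. So some good samples $U,U'$ have $|\tau(u_j^\dagger v_ju_j')|\ge1/2$. By Lemma 3, $Y$ is equivalent to $UU'^\dagger$, which has $\delta\le2\delta_0$. This proves the claim.

Choose in each class $g$ a representative $U_g$ with $\delta(U_g)\le2\delta_0$, taking $\mathbb 1$ for its own class. The product of two representatives lies in $\mathcal S_o$. Since different classes are at distance greater than one, multiplication makes the classes a finite group $G_o$, with $U_gU_h\approx U_{gh}$.

**Step 3: commutativity.** Let $o\ne o'$, $U\in\mathcal S_o$ and $U'\in\mathcal S_{o'}$. Their group commutator is supported on $B$, so it is $\approx\mathbb 1$ by Eq. (1). At each site $i\in B$, their factors therefore approximately commute up to a phase.

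Let $w$ be the factor at $i\in B$ of the commutator of two representatives of $G_o$. The phases cancel, so $wu_i'w^\dagger\approx u_i'$ for every good sample $U'$ belonging to $o'$. Conjugation by $w$ is a unitary on $V_i$ with trace $q|\tau(w)|^2$. Pairing this unitary with Eq. (8) for $o'$ gives $|\tau(w)|^2\ge0.9$. By Lemma 3, the commutator is $\approx\mathbb 1$. So $G_o$ is abelian.

Let $G=\prod_{o\notin B}G_o$. For $g=(g_o)$, put $U_g=\prod_oU_{g_o}$ in a fixed order, and choose a factorization $U_g=\bigotimes_{i=1}^nu_{g,i}$ into unitaries. Then for all $g,h\in G$,
$$U_g\psi\approx\psi,\qquad U_gU_h\approx U_{gh}. \tag{9}$$

We also have the following property:

$(*)$ *If $u_{g,i}$ is $\approx$ a phase at $r$ sites, then $g=1$.*

Indeed, replace those factors by the phases. What remains is supported on $\alpha$ sites, so Eq. (1) shows that $U_g\approx\mathbb 1$. Then the factor of $U_{g_o}$ at $o$ is $\approx$ a phase for every $o\notin B$, and so $g_o=1$.

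**Step 4: exact cocycles.** By Eq. (9), there are phases $c_i(g,h)$ with $u_{g,i}u_{h,i}\approx c_i(g,h)u_{gh,i}$.

Consider any phase-valued cocycle of $G$, of positive degree, that is uniformly close to $1$. Its principal logarithm is again a cocycle. Averaging over one argument writes this logarithm as the coboundary of a cochain of no larger supremum norm.

Associativity shows that the coboundary of $c_i$ is uniformly $\approx1$. So we can change $c_i$ by $\lesssim\sqrt\eta$ to make it an exact $2$-cocycle. By Eq. (9), the cocycle $\prod_ic_i$ is then uniformly $\approx1$. After multiplying the $u_{g,1}$ by phases $\approx1$, we may thus assume that
$$\prod_ic_i=1. \tag{10}$$

**Step 5: exact representations.** We use a projective form of the dilation argument for the theorem of Gowers and Hatami [16]. Fix a site $i$. Define an isometry $J_i:\mathbb C^D\to\mathbb C^D\otimes\mathbb C^G$ and a projective representation $\lambda_i$ with cocycle $c_i$ by
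$$J_iv=|G|^{-1/2}\sum_hu_{h,i}^\dagger v\otimes|h\rangle,\qquad\lambda_i(g)\,(v\otimes|h\rangle)=c_i(g,h)\,v\otimes|gh\rangle .$$
Comparing the components at $|gh\rangle$ gives
$$\|\lambda_i(g)J_i-J_iu_{g,i}\|_F\lesssim\sqrt{\eta D}. \tag{11}$$

So the average of $\lambda_i(g)J_iJ_i^\dagger\lambda_i(g)^\dagger$ over $g$ is within $\lesssim\sqrt{\eta D}$ of $J_iJ_i^\dagger$. Let $p_i$ be its spectral projector for $[1/2,1]$. This projector commutes with $\lambda_i$, and no projector is closer to the average. With $D_i=\operatorname{rank}p_i$, we get
$$|D_i-D|\le\|p_i-J_iJ_i^\dagger\|_F^2\lesssim\eta D. \tag{12}$$
The representation $\sigma_i(g)=\lambda_i(g)p_i$ on the range of $p_i$ therefore satisfies
$$\|\sigma_i(g)-J_iu_{g,i}J_i^\dagger\|_F\lesssim\sqrt{\eta D}. \tag{13}$$

We claim that $\sigma_i$ is irreducible. Choose $o$ with $i\in B\cup\{o\}$. Every good sample is equivalent to a representative. By Eq. (13), its factor $u_i$ is thus close to the subspace $J_i^\dagger\,\mathrm{span}\,\sigma_i(G)\,J_i$ of $V_i$. By Eq. (8), this subspace has dimension at least $0.9q$.

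If $\sigma_i$ were reducible, its irreducible blocks would have equal size by (P). It would then span at most $D_i^2/2<0.9q$ dimensions. This proves the claim.

**Step 6: the stabilizer code.** Let $N_i$ be the subgroup on which $\sigma_i$ is scalar. By (P), $|G/N_i|=D_i^2$. By Eq. (13), $u_{g,i}$ is $\approx$ a phase for $g\in N_i$, and $\tau(u_{g,i})\approx0$ otherwise. In particular, $N_o=\{g:g_o=1\}$ for $o\notin B$, so $|G|=\prod_{o\notin B}D_o^2$.

For any set $S$ of $r$ sites, the homomorphism
$$G\to\prod_{i\in S}G/N_i \tag{14}$$
is injective by $(*)$. By Eq. (12), its target has fewer than $2|G|$ elements. So it is an isomorphism. Exchanging one site of $S$ and using cancellation for finite abelian groups shows that all $G/N_i$ are isomorphic. Thus the $\sigma_i$ are given by the Pauli operators of one abelian group, of order $D'=D_i$.

By Eq. (10), $\sigma=\bigotimes_i\sigma_i$ is an ordinary representation of $G$. Let $\Pi'=|G|^{-1}\sum_g\sigma(g)$. For $g\ne1$ the operator $\sigma(g)$ is traceless, so $\Pi'$ is a projector of rank $D'^{\,n-2r}=D'^k$.

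The map (14) is onto. Hence every nontrivial Pauli product $E$ on $r$ sites fails to commute with some $\sigma(g)$, and $\Pi'E\Pi'=0$. So $\Pi'$ defines a stabilizer QMDS code of distance $d$.

Finally, let $J=\bigotimes J_i$. Apply Eqs. (11) and (12) one site at a time, using that the one-site marginals of $\psi$ are maximally mixed. This gives
$$\bigotimes_i\lambda_i(g)\,J\psi\approx JU_g\psi\approx J\psi,\qquad\bigotimes_ip_i\,J\psi\approx J\psi .$$
Hence $\Pi'J\psi\approx J\psi$, which means that $D^k-\operatorname{tr}(\Pi'J\Pi J^\dagger)\lesssim\eta D^k$. Since also $|D'^k-D^k|\lesssim\eta D^k$, we obtain
$$\|\Pi'-J\Pi J^\dagger\|_F^2\lesssim\eta D^k .$$
This difference has rank at most $3D^k$. Therefore $\|\varrho'-J\varrho J^\dagger\|_1\lesssim\sqrt\eta$. ∎

If $\Delta^2<1/D$, then $D'=D$. Solving this inequality for $\varepsilon$ gives a gap.

**Corollary 9.** *Let $d\ge3$ and $n\ge5$, and suppose that no stabilizer QMDS code has the parameters $n,d,D$. Then every QMDS code with these parameters satisfies*
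$$\kappa\le1-\frac{n^{-C'}}{D\log D}$$
*for an absolute constant $C'$. By Corollary 6, this applies whenever $D\equiv2\pmod4$ and $n+k\ge8$.*

## 7 Limits of the criterion

*Four parties.* For any $((4,1,3))_D$ code, Eq. (1) gives $P_iP_j=|\psi\rangle\langle\psi|$ for $i\ne j$. So all marginals commute. Such a code exists for $D=6$ [3]. It is not equivalent to a stabilizer code, since that would have a factor $((4,1,3))_2$, which does not exist [17].

*Distance two.* There are nice error bases $\{\sigma_g\}$ with a nonabelian index group [18]. For such a basis,
$$\Pi=\frac1q\sum_g\sigma_g\otimes\bar\sigma_g\otimes\sigma_g\otimes\bar\sigma_g$$
defines a $((4,D^2,2))_D$ code with $\kappa=1$. Appending further pairs $\sigma_g\otimes\bar\sigma_g$ gives every larger even length. By Lemma 3, the summands are the only product unitaries that fix the code pointwise. They form a nonabelian group of order $q$, so the code is not equivalent to a stabilizer code.

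*The degree.* Invariants of degree two are fixed by the parameters [2]. Degree three does not suffice either. The examples are states of minimal support with phases, as studied in Refs. [4, 6].

**Proposition 10.** *For every sufficiently large prime $p\equiv1\pmod3$, there are two $((6,1,4))_p$ codes on which all local-unitary invariant polynomials of degree at most three in $\varrho$ agree, while exactly one of them is equivalent to a stabilizer code. The same holds for $((5,p,3))_p$ codes.*

*Proof.* For a linear $[6,3,4]_p$ code $\mathcal C$ and arbitrary phases, the state
$$\psi_\theta=p^{-3/2}\sum_{c\in\mathcal C}e^{i\theta(c)}|c\rangle$$
is a $((6,1,4))_p$ code. For $\theta=0$ it is a stabilizer state.

On normalized states, the invariants in question are spanned by $\operatorname{tr}[\varrho^{\otimes3}(\pi_1\otimes\dots\otimes\pi_6)]$ with $\pi_i\in S_3$ [19]. Such an invariant is a sum over $3\times6$ arrays whose rows are codewords both before and after column $i$ is permuted by $\pi_i$. A term can depend on $\theta$ only if the two multisets of rows differ.

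Suppose that they differ, and cancel common rows. Each remaining new row shares at most two entries with each remaining old row. So all three rows remain, and each new row takes exactly two entries from each old row. The six permutation matrices thus sum to the all-two matrix.

Every even permutation shares exactly one matrix entry with every odd one, and this leaves two cases. Either all six permutations occur once, or, after renumbering the new rows, each cyclic shift occurs twice.

The conditions on the array are linear, and arrays with three equal rows are harmless. It thus suffices to exclude nonzero solutions of the form $e_+\otimes z_++e_-\otimes z_-$. Here $e_\pm=(1,\omega^{\pm1},\omega^{\pm2})$, and $\omega\in\mathbb F_p$ has order three. Put $\Lambda=\operatorname{diag}(1,\omega,\omega^2)$, and write $z_\pm=(x_\pm,Hx_\pm)$ after ordering the columns as follows.

In the first case, list the even permutations before the odd ones. In a suitable order, the conditions are
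$$H\Lambda x_+=\Lambda Hx_-,\qquad H\Lambda^{-1}x_-=\Lambda^{-1}Hx_+ .$$
They imply $[H^{-1}\Lambda^{-1}H,\Lambda]\,x_+=0$. This commutator is invertible when $H$ is the Fourier matrix.

In the second case, order the shifts as $0,1,2,1,2,0$. The conditions are $H\Lambda^{\pm1}x_\pm=(\omega\Lambda)^{\pm1}Hx_\pm$. For $H=\mathbb 1$ they have only the zero solution.

So each choice of permutations is excluded by the nonvanishing of a nonzero polynomial of bounded degree in a generator matrix of $\mathcal C$. The MDS property is a condition of the same kind. For large $p$, some $\mathcal C$ meets all of these boundedly many conditions. For this code the invariants do not depend on $\theta$.

The states $\psi_\theta$ form a torus of dimension $p^3-1$. The stabilizer states, and the purifications of stabilizer $((5,p,3))_p$ codes, lie in finitely many local-unitary orbits of dimension at most $6p^2$. Some $\psi_\theta$ avoids all these orbits. This proves the first claim, and tracing out one site proves the second. ∎

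*Remark.* The reference system is needed in condition 2 of Theorem 5. For $d=3$, the spaces $V_i\mathcal Q\ominus\mathcal Q$ are mutually orthogonal, so the marginals of $\varrho$ alone always commute. This includes the non-stabilizer $((5,p,3))_p$ codes above.

## 8 Conclusions

The ranks of the projectors in a QMDS family determine the weights of the code. For $d\ge3$ and $n\ge5$, the commutators of the marginals of its purification determine whether it is a stabilizer code up to local unitaries. Small commutators imply that it is close to one. In this range, any QMDS code that surpasses the stabilizer codes must have noncommuting marginals, by an amount that Corollary 9 bounds from below.

Our proofs do not cover AME states of an odd number of parties, which are not QMDS codes. They also leave the following open.

**Research Problem.** Does Theorem 7 hold with $\Delta=\mathrm{poly}(n)\sqrt\varepsilon$? Is the change of local dimension necessary?

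## Appendix: Proof of Lemma 8

We copy the space $V_o$ approximately along a binary tree and then apply a de Finetti argument. The use of the chain rule follows Brandão and Harrow [20] and Brandão, Piani and Horodecki [21]. The copying error grows only with the depth of the tree, which accounts for the double logarithm in Theorem 7.

Let $\Theta=\alpha^{-1}\sum_{j\in B}\Theta_j$. Lemma 4 and the inequality $2\operatorname{tr}\Theta_j\Theta_l\le\operatorname{tr}\Theta_j^2+\operatorname{tr}\Theta_l^2$ give $\operatorname{tr}\Theta^2\ge(1-24\varepsilon_1)q$. Also $\operatorname{tr}\Theta^2\le\operatorname{tr}\Theta\le q$. Since $t^{\ell+1}\ge t-\ell(t-t^2)$ on $[0,1]$,
$$\operatorname{tr}\Theta^{\ell+1}\ge\big(1-24(\ell+1)\varepsilon_1\big)q. \tag{15}$$

*Copying.* Average the map
$$\xi\mapsto(\Phi_j^*\otimes\Phi_l^*)\big(\operatorname{tr}_o[(\xi\otimes\mathbb 1)W_{ojl}]\big)$$
over ordered pairs $j\ne l$ in $B$. Each of its two stages is a completely positive map composed with a full transposition, so their composition is completely positive. We obtain a channel from $V_o$ to $V_o\otimes V_o$, and both of its marginals equal $\Theta$.

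Apply a binary tree of these channels, of depth $\ell$, to one half of a maximally entangled state of dimension $q\times q$. Call the other half $O$. The joint state of $O$ and any one of the $2^\ell$ leaves is the Choi state of $\Theta^\ell$.

*A random observable.* Choose $j\in B$ uniformly, and choose independent uniform signs $\gamma_s$. In the notation of Eq. (7), put $L=\sum_s\gamma_s\Phi_j^*(\zeta_s)$. Then $\mathbb E|L\rangle\langle L|=\Theta$. So the mean value of $L^{\mathsf T}\otimes L$ on $O$ and a leaf is $q^{-1}\operatorname{tr}\Theta^{\ell+1}$.

Moreover, $\sum_s\Phi_j^*(\zeta_s)^2=\operatorname{tr}_jW_{oj}^2\le\mathbb 1$. Under this condition, the tail bound for matrix Rademacher series [22] states that $\Pr(\|L\|\ge t)\le2q\,e^{-t^2/2}$ in operator norm. Hence $\mathbb E\|L\|^4=O(\log^2q)$.

*Conditioning.* On each leaf $t$, measure an independent copy of $L$. Let $Z_t$ record the observable and the outcome. These records are classical, so
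$$\sum_tI(O:Z_t\mid Z_1\dots Z_{t-1})=I(O:Z_1\dots Z_{2^\ell})\le\log q .$$
Fix a leaf $t$ whose term is at most $2^{-\ell}\log q$. Given the earlier records $z$, let $\xi_z^{\mathsf T}$ and $\chi_z$ be the states of $O$ and of leaf $t$.

By Pinsker's inequality, the covariance of $L^{\mathsf T}$ and $L$, given $z$ and $L$, is at most $\|L\|^2\sqrt{2I}$ in modulus. Here $I$ is the mutual information between $O$ and the outcome under the same conditioning. Averaging and using the Cauchy–Schwarz inequality, we get
$$\mathbb E_z\langle\xi_z,\Theta\chi_z\rangle=\mathbb E_{z,L}\big[\operatorname{tr}(\xi_zL)\operatorname{tr}(\chi_zL)\big]\ge\frac{\operatorname{tr}\Theta^{\ell+1}}q-O\big((\log q)^{3/2}2^{-\ell/2}\big). \tag{16}$$

Now draw $z$, and then draw $x$ from a spectral decomposition of $\xi_z$. Then $\mathbb E|x\rangle\langle x|=\mathbb 1/q$. Put $\xi=|x\rangle\langle x|$. Since $\langle\chi_z,\Theta\chi_z\rangle\le1$,
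$$\langle\xi,\Theta\chi_z\rangle\le\langle\xi,\Theta\xi\rangle^{1/2}\le\tfrac12\big(1+\langle\xi,\Theta\xi\rangle\big).$$
Finally, $\langle\xi,\Theta\xi\rangle=\alpha^{-1}\sum_j\|\Phi_j(\xi)\|_F^2$. The lemma follows from Eqs. (15) and (16). ∎
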